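\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\hb}{h_{\mathrm{b}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fF}{\mathfrak{F}}

\begin{document}
\title{Authentication without Identification: Storage and Privacy Limits for Discrete Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access control system has to admit its enrolled users, but it need not find out which of them is present. We ask how much storage and privacy leakage this saves when exponentially many users, with independent finite-alphabet memoryless source sequences, are enrolled by an arbitrary joint encoder. In the first problem, every user must recover a common secret key of positive rate from a noisy measurement and a public database. We give the single-letter region of user, storage, leakage, and key rates when the measurement is less noisy than the adversary's side information. In the second problem, there is no key or side information, and the decoder only accepts or rejects. We give the corresponding region, including the false acceptance exponent of non-enrolled individuals, for every source and measurement channel. In both problems the cost of storing identities disappears, but the number of users constrains the quantizer exactly as it does in identification. The converses rest on a new container theorem for distributions of bounded dual total correlation, whose exponent is optimal.
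\end{abstract}

\section{Introduction}

Suppose that $K$ users hand their source sequences $X^n(1),\ldots,X^n(K)$, for example biometric features, to an access control system. The system computes a database $M$ and discards the sequences. Later one of the users, $W$, returns with a noisy measurement $Y^n$ of $X^n(W)$ and claims no identity. Anyone may read the database, so it should be small and should reveal little about each user.

Kittichokechai and Caire \cite{KC} studied systems that keep one record per user, first identify $W$, and then check a secret key. In their region, the identification rate $\frac1n\ln K$ is paid for twice. It is added to the storage rate and, without side information, to the leakage rate. It also forces a finer quantization of each source, which then needs more helper data.

Access control does not call for the identity. Think of the fingerprint lock on a staff entrance. It should open for all employees and for nobody else, and the employees may prefer that it cannot name them. Such a lock need not keep separate records. It could merge all fingerprints into one structure, as a Bloom filter does for noiseless data, where the cost per item does not grow with $K$. The question is which of the two costs is due to the architecture and which belongs to the task. We answer it in two scenarios, with no restriction on the encoder.

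\begin{itemize}
\item[1)] The system has one secret key $S$, which every enrolled user must be able to recover from $(M,Y^n)$. An adversary sees $M$ and side information $Z^n$ about the user who is present. We characterize the tradeoff between the user rate, the storage rate, the leakage rate, and the key rate, for positive user and key rates, when $Y$ is less noisy than $Z$.
\item[2)] There is no key and no side information. The decoder must accept enrolled users and reject independent non-enrolled individuals. We characterize the tradeoff with the false acceptance exponent, for every positive user rate and every finite-alphabet memoryless source.
\end{itemize}

The first cost can be removed entirely and the second cannot be reduced at all. The difficulty lies in the converse. In identification, the term $\ln K$ comes from Fano's inequality for $W$. Here nothing of that rate has to be decoded, and $(M,Y^n)$ may be independent of $W$.

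\subsection*{Related Work}

Willems et al.\ \cite{Willems} found the identification capacity, and Tuncel \cite{Tuncel} found its tradeoff with storage. Secret keys and privacy leakage were added by Ignatenko and Willems \cite{IW}, side information at the adversary in \cite{KC}, and noisy enrollment in \cite{YY}. All these works encode users separately and require the decoder to output the identity. Single-user key generation with limited helper data goes back to \cite{CN}. Its converse applies to our setting, but yields bounds in which $K$ does not appear.

Authentication without identification was studied by Gheisari et al.\ \cite{Gh1,Gh2} under the name of group membership verification. In \cite{Gh2}, compactness, equivocation, and the false acceptance exponent are evaluated for encoders that aggregate the sequences symbol by symbol. The related data structure is the distance-sensitive Bloom filter \cite{KM}. Space lower bounds are given in \cite{GPSS} for filters without false negatives and in \cite{Cap} for deterministic filters on the sphere. Noiseless membership testing with two-sided error is treated in \cite{GL}. These results do not determine the tradeoff for random, noisy data and unrestricted encoders.

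Our converse uses Han's dual total correlation \cite{Han}. Austin showed that it controls decompositions of a measure into concentrated measures \cite{Austin1} and, when it is $o(n)$, into nearly product measures \cite{Austin2}. We need a counting statement, with the exact exponent, when it is of order $n$. The form of that statement is borrowed from the container method in combinatorics \cite{BMS,ST}.

\subsection*{Contribution and Organization}

Section~\ref{sec:key} treats the first scenario (Theorem~\ref{th:key}), states the container theorem (Theorem~\ref{th:cont}), and gives binary examples. The main step shows that, given the database and the key, the measurement has dual total correlation at least about $\ln K$. This bound takes the place of Fano's inequality for $W$. Section~\ref{sec:filter} treats the second scenario (Theorem~\ref{th:filter}). The container theorem is proved in the appendices.

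\textit{Notation}: Logarithms are natural, $\hb$ is the binary entropy function, and $Y^{n\setminus i}$ is $Y^n$ without its $i$-th entry. The dual total correlation is
\[
\DTC(Y^n)=H(Y^n)-\sum_{i=1}^nH(Y_i|Y^{n\setminus i})\ \ge 0 .
\]
We write $\DTC(\nu)$ if $Y^n\sim\nu$, and $\DTC(Y^n|G)$ if all entropies are conditioned on $G$. Typicality, the packing lemma, and the support lemma are used as in \cite{EGK}.

\section{Secret Key-based Group Authentication with a Privacy Constraint}\label{sec:key}

\subsection{Problem Formulation}

Fix a distribution $P_{XYZ}$ on finite alphabets. The sequences $X^n(w)$, $w\in[1:K]$, are independent with law $P_X^n$. When user $w$ is present, the decoder observes $Y^n(w)$ and the adversary observes $Z^n(w)$. These are the outputs of the memoryless channel $P_{YZ|X}$ with input $X^n(w)$. The decoder is not told $w$.

\begin{definition}
A code consists of finite sets $\cM$ and $\cS$, a stochastic encoder $p(m,s|x^n(1),\ldots,x^n(K))$ that produces the database $M\in\cM$ and the key $S\in\cS$, and a decoder $\phi:\cM\times\cY^n\to\cS$. \hfill$\lozenge$
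\end{definition}

\begin{definition}
A user-storage-leakage-key rate tuple $(R_U,R_C,L,R_S)$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, there is a code such that, for every $w$,
\begin{align}
\PP\big(\phi(M,Y^n(w))\ne S\big)&\le\delta,\label{d:err}\\
\ln K&\ge n(R_U-\delta),\label{d:users}\\
\ln|\cM|&\le Kn(R_C+\delta),\label{d:store}\\
I(X^n(w);M,Z^n(w))&\le n(L+\delta),\label{d:leak}\\
I(S;M,Z^n(w))&\le n\delta,\label{d:sec}\\
H(S)+n\delta\ \ge\ \ln|\cS|&\ge n(R_S-\delta).\label{d:key}
\end{align}
\hfill$\lozenge$
\end{definition}

Thus $R_C$ is the storage per user and per source symbol. Recall that $Y$ is \emph{less noisy} than $Z$ if $I(U;Y)\ge I(U;Z)$ for every distribution $P_{UX}P_{YZ|X}$, with any input marginal. This holds if $Z$ is constant or is a degraded version of $Y$.

\subsection{Results}

\begin{theorem}\label{th:key}
Let $Y$ be less noisy than $Z$, and let $R_U>0$ and $R_S>0$. The tuple $(R_U,R_C,L,R_S)$ is achievable if and only if
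\begin{align}
R_S&\le I(V;Y)-\max\{R_U,\ I(V;Z)\},\label{r:key}\\
R_C&\ge R_S+I(X;V|Y),\label{r:store}\\
L&\ge I(X;Z)+I(X;V|Y),\label{r:leak}
\end{align}
for some $P_{XYZ}P_{V|X}$ with $|\mathcal V|\le|\cX|+2$. \hfill$\square$
\end{theorem}

The converse depends on the following statement about arbitrary distributions.

\begin{theorem}[Containers]\label{th:cont}
For every finite $\cY$ and every $\eta>0$ there are $k$ and $n_0$ with the following property. For all $n\ge n_0$ and $d\ge0$ there is a family $\fF$ of subsets of $\cY^n$ with
\[
\ln|\fF|\le e^{d+\eta n}
\]
such that every distribution $\nu$ on $\cY^n$ with $\DTC(\nu)\le d$ has a set $\cC\in\fF$ with
\[
\nu(\cC)\ge n^{-k}\qquad\text{and}\qquad|\cC|\le e^{\eta n}\,|\mathrm{supp}\,\nu| .
\]
\hfill$\square$
\end{theorem}

Theorem~\ref{th:cont} is proved in Appendices~\ref{app:refine} and~\ref{app:cont}. We make three remarks and then prove Theorem~\ref{th:key}.

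\begin{remark}[Comparison with identification]
Let $Z$ be constant. With identification rate $R_U$ and one key per user, the region of \cite[Theorem 1]{KC} becomes
\[
R_U+R_S\le I(V;Y),\qquad \min\{R_C,L\}\ge R_U+I(X;V|Y).
\]
In Theorem~\ref{th:key} the constraint on $V$ is the same, and the least leakage is smaller by exactly $R_U$. In the storage rate, $R_U$ is replaced by $R_S$, the cost of tying every user to the same key.
\end{remark}

\begin{remark}[Properties of the code]
In the code below, $S$ is uniform and independent of $M$. An attacker who holds only the database therefore produces the key with probability exactly $1/|\cS|$. The code is also symmetric in the users, so the law of $(M,S,Y^n(w),Z^n(w))$ does not depend on $w$.
\end{remark}

\begin{remark}[The exponent in Theorem~\ref{th:cont} is optimal]
Let $\nu$ be the empirical distribution of $K$ independent uniform points of $\cY^n$, with $K\le e^{-2\eta n}|\cY|^n$. Then $\DTC(\nu)\le H(\nu)\le\ln K$. Lemma~\ref{lem:cover} below, applied with $X=Y$, shows that any family with the stated property for $d=\ln K$ has $\ln|\fF|\ge e^d(n^{-k}-2e^{-\eta n})$.
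\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:key}]

\textbf{Achievability}: Fix $P_{V|X}$ satisfying \eqref{r:key}--\eqref{r:leak} and let $0<\epsilon<R_S/2$. Let $\cS$ be a cyclic group, and set
\begin{align*}
K&=\lceil e^{nR_U}\rceil, & N_1&=K\lceil e^{n(I(X;V|Y)+2\epsilon)}\rceil,\\
|\cS|&=\lceil e^{n(R_S-2\epsilon)}\rceil, & N_2&=\lceil e^{n(I(V;Y)-R_S-R_U+\epsilon)}\rceil .
\end{align*}
By \eqref{r:key},
\begin{equation}\label{e:sizes}
N_1N_2|\cS|\ge e^{n(I(V;X)+\epsilon)},\quad KN_2\ge e^{n(I(V;Z)+\epsilon)},\quad KN_2|\cS|\le 8e^{n(I(V;Y)-\epsilon)}.
\end{equation}
We use the soft covering lemma \cite{Cuff}: if a uniformly chosen word from a list of at least $e^{n(I(V;T)+\epsilon/2)}$ independent $P_V^n$-codewords is sent through $P_{T|V}^n$, then the expected total variation distance between the output law and $P_T^n$ tends to zero.

1) \emph{Codebook generation:} Draw independent codewords $v^n(j)\sim P_V^n$ for $j=(j_1,j_2,j_3)\in[1:N_1]\times[1:N_2]\times\cS$. Let $J$ be a uniform index, and let $\tilde X^n$ be the output of $P^n_{X|V}$ with input $v^n(J)$. By soft covering, $(J,\tilde X^n)$ can be coupled with $X^n\sim P_X^n$ so that $\PP(X^n\ne\tilde X^n)\to0$ on average over the codebook.

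2) \emph{Enrollment:} For each user, draw $J(w)$ from the conditional law of $J$ given $X^n=X^n(w)$. For every codebook, the indices $J(w)$ are independent and exactly uniform. Draw an independent uniform key $S$. The database is the \emph{unordered} multiset
\[
M=\{(J_1(w),\,J_3(w)+S):w\in[1:K]\}.
\]
The $K$ pairs are jointly independent of $S$. As in \cite{VG}, forgetting the order saves about $\ln K$ per user:
\[
|\cM|=\binom{N_1|\cS|+K-1}{K}\le\Big(\frac{2eN_1|\cS|}{K}\Big)^K .
\]
Hence \eqref{d:store} holds.

3) \emph{Authentication:} The decoder looks for a pair $(j_1,t)\in M$ and indices $j_2,j_3$ such that $v^n(j_1,j_2,j_3)$ is jointly typical with $y^n$. It outputs $t-j_3$.

To bound the error for user $w$, we may replace $X^n(w)$ by $\tilde X^n(w)$. The true codeword is then jointly typical with the measurement with high probability. Another user has the same $J_1$ with probability at most $K/N_1\to0$. Otherwise, all other candidates are codewords independent of the measurement. By \eqref{e:sizes} and the packing lemma, the error probability tends to zero.

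\emph{Key leakage analysis:} We have $I(S;M,Z^n(w))\le I(M,S;Z^n(w))$, because $S$ is independent of $M$. Given $(M,S)$, the index $J(w)$ is uniform on the list of $KN_2$ triples $(J_1(w'),j_2,J_3(w'))$, by symmetry. This list is independent of the codebook, and the expected fraction of its entries that are repeated is at most $K/N_1$. By soft covering and \eqref{e:sizes}, the conditional law of $Z^n(w)$ given $(M,S)$ is within expected total variation distance $o(1)$ of $P_Z^n$. Continuity of entropy gives $I(M,S;Z^n(w))=o(n)$ on average over the codebook.

\emph{Information leakage analysis:} For every codebook,
\[
I(X^n(w);M,Z^n(w))\le nI(X;Z)+I(J(w);M)=nI(X;Z)+I(J_1(w);M),
\]
since $(J_2(w),J_3(w))$ is independent of $(J_1(w),M)$. The value $J_1(w)$ occurs in $M$ at most twice on average. Jensen's inequality gives $H(J_1(w)|M)\ge\ln(K/2)$, so
\[
I(J_1(w);M)\le\ln(2N_1/K)\le n(I(X;V|Y)+2\epsilon)+\ln4 .
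\]
None of these quantities depends on $w$. For small $\epsilon$, some codebook therefore meets \eqref{d:err}--\eqref{d:key}.

\textbf{Converse}: Let $W$ be uniform on $[1:K]$ and independent of everything else, and write $(X^n,Y^n,Z^n)=(X^n(W),Y^n(W),Z^n(W))$. This triple has law $P_{XYZ}^n$. In the next two lemmas, $G$ is any finite-valued output of a stochastic encoder of $X^n(1),\ldots,X^n(K)$. Note that $G-X^n-(Y^n,Z^n)$ is a Markov chain.

\begin{lemma}\label{lem:cover}
Let $\fF$ be a fixed family of subsets of $\cY^n$, and let $\cC_G\in\fF$ be determined by $G$. Then
\[
\PP(Y^n\in\cC_G)\le2\,\EE P_Y^n(\cC_G)+\frac{\ln|\fF|}{K}.
\]
\end{lemma}

\begin{lemma}\label{lem:dtc}
Fix $R,\beta>0$ and $0<\alpha<1/2$. Suppose that, for all large $n$, we have $K\ge e^{nR}$ and there are sets $\cB_g\subseteq\cY^n$ with $P_Y^n(\cB_g)\le e^{-n\beta}$ for all $g$ and $\PP(Y^n\in\cB_G)\ge1-\alpha$. Then
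\[
\liminf_{n\to\infty}\frac1n\DTC(Y^n|G)\ge(1-\alpha)R-\hb(\alpha).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Now take codes satisfying \eqref{d:err}--\eqref{d:key} with small $\delta$, and put $G=(M,S)$. Below, $\delta'$ stands for nonnegative quantities whose limit superior in $n$ tends to zero with $\delta$.

Each of $X^n$ and $S$ is independent of $W$, so \eqref{d:leak} and \eqref{d:sec} also hold for $(X^n,Z^n)$. With \eqref{d:key} and Fano's inequality,
\[
H(S|M,Z^n)\ge\ln|\cS|-2n\delta,\qquad H(S|M,Y^n)\le\ln2+\delta\ln|\cS| .
\]
Since $I(S;Y^n|M)\le n\ln|\cY|$, it follows that $\ln|\cS|=O(n)$, that $H(S|M,Y^n)\le n\delta'$, and that
\begin{equation}\label{e:GY}
I(G;Y^n)\ge I(S;Y^n|M)\ge n(R_S-\delta').
\end{equation}

Let $\cB_{(m,s)}=\{y^n:\phi(m,y^n)=s\}$ if this set has $P_Y^n$-measure at most $e^{-nR_S/2}$. Otherwise call $(m,s)$ exceptional and let $\cB_{(m,s)}=\emptyset$. Each $m$ has at most $e^{nR_S/2}$ exceptional keys. If $G$ is exceptional with probability $\theta$, then
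\[
\ln|\cS|-2n\delta\le H(S|M)\le\ln2+\theta nR_S/2+(1-\theta)\ln|\cS| ,
\]
so $\theta\le\delta'$. Lemma~\ref{lem:dtc} now gives
\begin{equation}\label{e:dtc}
\DTC(Y^n|G)\ge n(R_U-\delta').
\end{equation}

Define $V_i=(G,Y^{n\setminus i},Z^{i-1})$, so that $V_i-X_i-(Y_i,Z_i)$. By \eqref{e:GY} and \eqref{e:dtc},
\begin{align}
\sum_iI(V_i;Y_i)&\ge nH(Y)-\sum_iH(Y_i|G,Y^{n\setminus i})\nonumber\\
&=I(G;Y^n)+\DTC(Y^n|G)\label{e:VY}\\
&\ge n(R_S+R_U-\delta').\nonumber
\end{align}
Memorylessness gives $H(X_i|G,Y^n,X^{i-1})=H(X_i|G,Y^n,X^{i-1},Z^{i-1})\le H(X_i|V_i,Y_i)$. Hence
\begin{equation}\label{e:XV}
I(X^n;G|Y^n)\ge\sum_iI(X_i;V_i|Y_i).
\end{equation}

For the storage rate, the independence of the users gives
\begin{equation}\label{e:store}
\frac{H(G)}K\ge\frac1K\sum_wI(G;X^n(w))\ge I(G;X^n)=I(G;Y^n)+I(X^n;G|Y^n).
\end{equation}
Since $\ln|\cS|/K\to0$, we obtain $nR_C\ge nR_S+\sum_iI(X_i;V_i|Y_i)-n\delta'$.

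For the side information, put $\Delta_i(U)=I(U;Y_i)-I(U;Z_i)$. For $T\in\{M,G\}$, telescoping the terms $I(T;Z^{i-1},Y_i^n)$ gives
\[
I(T;Y^n)-I(T;Z^n)=\sum_i\Delta_i(T,Y_{i+1}^n,Z^{i-1}).
\]
The argument of $\Delta_i$ is a function of $V_i$. Apply the less noisy assumption once without conditioning and once conditionally on this argument. It shows that the $i$-th term lies between $0$ and $\Delta_i(V_i)$. In particular $I(M;Y^n)\ge I(M;Z^n)$, and
\begin{align*}
n(R_S-\delta')&\le I(S;Y^n|M)-I(S;Z^n|M)\\
&\le I(G;Y^n)-I(G;Z^n)\le\sum_i\Delta_i(V_i).
\end{align*}
Finally,
\begin{align*}
n(L+\delta)&\ge nI(X;Z)+I(M;X^n)-I(M;Z^n)\\
&\ge nI(X;Z)+I(M;X^n|Y^n)\\
&\ge nI(X;Z)+\sum_iI(X_i;V_i|Y_i)-n\delta',
\end{align*}
where the last step uses $H(S|M,Y^n)\le n\delta'$ and \eqref{e:XV}.

Take $V=(Q,V_Q)$ with $Q$ uniform on $[1:n]$. Then \eqref{r:key}--\eqref{r:leak} hold up to $\delta'$. By the support lemma, $|\cX|+2$ letters suffice to preserve $P_X$, $H(X|V)$, $H(Y|V)$, and $H(Z|V)$. Compactness lets us take $n\to\infty$ and then $\delta\to0$.
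\end{IEEEproof}

\subsection{Binary Examples}

Let $X$ be a uniform bit, and let $R_U,R_S>0$.
\begin{itemize}
\item[1)] As in \cite{KC}, let $Y$ be $X$ erased with probability $p<1$, and let $Z$ be $Y$ erased with probability $q>0$. Every term of Theorem~\ref{th:key} that involves $V$ is a multiple of $I(X;V)$. The least value of $I(X;V)$ allowed by \eqref{r:key} is
\[
\lambda=\frac{\max\{R_U+R_S,\ R_S/q\}}{1-p}.
\]
The region is given by $\lambda\le\ln2$, $R_C\ge R_S+p\lambda$, and $L\ge(1-p)(1-q)\ln2+p\lambda$. Up to $R_U=R_S(1-q)/q$, the cost per user does not depend on $R_U$. Beyond that point, storage and leakage grow with slope $p/(1-p)$.
\item[2)] Let $P_{Y|X}$ be a binary symmetric channel with crossover probability $p<1/2$, and let $Z$ be constant. Write $a*p=a(1-p)+(1-a)p$. By Mrs.\ Gerber's lemma \cite{EGK}, the region is given by
\[
R_U+R_S\le\ln2-\hb(a*p),\qquad\min\{R_C-R_S,\ L\}\ge\hb(a*p)-\hb(a),
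\]
for some $a\in[0,1/2]$.
\end{itemize}

\section{Keyless Group Authentication with a Privacy Constraint}\label{sec:filter}

We now remove the key and the side information. The impostor in this section is a non-enrolled individual, whose measurement has law $P_Y^n$ and is independent of the database.

\subsection{Problem Formulation}

\begin{definition}
A keyless code consists of a stochastic encoder $p(m|x^n(1),\ldots,x^n(K))$ and acceptance sets $\cB_m\subseteq\cY^n$, $m\in\cM$. A tuple $(R_U,R_C,L,E)$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, there is a keyless code that satisfies \eqref{d:users}, \eqref{d:store}, and, for every $w$,
\begin{align*}
\PP(Y^n(w)\notin\cB_M)&\le\delta,\\
I(X^n(w);M)&\le n(L+\delta),\\
\EE P_Y^n(\cB_M)&\le\min\{\delta,\ e^{-n(E-\delta)}\}.
\end{align*}
\hfill$\lozenge$
\end{definition}

For $E=0$, both error probabilities must vanish, but they may do so arbitrarily slowly.

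\subsection{Result}

\begin{theorem}\label{th:filter}
Let $P_{XY}$ be any distribution on finite alphabets, and let $R_U>0$ and $E\ge0$. The tuple $(R_U,R_C,L,E)$ is achievable if and only if
\[
R_U+E\le I(V;Y),\qquad\min\{R_C,L\}\ge E+I(X;V|Y),
\]
for some $P_{XY}P_{V|X}$ with $|\mathcal V|\le|\cX|+2$. \hfill$\square$
\end{theorem}

\begin{remark}
For a uniform bit erased with probability $p<1$, with $E=0$ and $0<R_U\le(1-p)\ln2$, the least storage rate is $\frac p{1-p}R_U$. Thus a decoder that outputs a single bit needs about $\frac p{1-p}\ln K$ nats per user. For $p=0$ this term vanishes, as it does for a Bloom filter.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:filter}]

\textbf{Achievability}: For $E>0$, use the code of Theorem~\ref{th:key} with constant $Z$ and $R_S=E$. Store $S$ together with $M$, and accept if $\phi(M,y^n)=S$. The false acceptance probability is $1/|\cS|$. The leakage grows by at most $\ln|\cS|$, and the storage per user by $\ln|\cS|/K$. For $E=0$, apply this construction with user rate $R_U-\epsilon$ and exponent $\epsilon$, and let $\epsilon\to0$.

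\textbf{Converse}: Put $G=M$ and take $Z$ constant. Relations \eqref{e:VY}, \eqref{e:XV}, and \eqref{e:store} hold for every encoder, and \eqref{e:store} bounds both the storage and the leakage. Data processing for the event $\{Y^n\in\cB_M\}$ gives $I(M;Y^n)\ge n(E-\delta')$. It therefore suffices to establish \eqref{e:dtc}.

If $E>0$, Markov's inequality shows that $P_Y^n(\cB_M)\le e^{-nE/2}$ with probability tending to one. Replace all other acceptance sets by $\emptyset$ and apply Lemma~\ref{lem:dtc}.

Let $E=0$, and discard letters of zero probability. Let $U$ be the common part of $X$ and $Y$ \cite{GK}, that is, the connected component of $(X,Y)$ in the bipartite support graph of $P_{XY}$. If $R_U\le H(U)$, the choice $V=U$ satisfies the claimed inequalities. So assume that $R=R_U-\delta>H(U)$. We shall prove \eqref{e:dtc} for a slightly better measurement, by a low-degree truncation in the manner of \cite{LMN}.

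Fix $\gamma\in(0,1)$ and regard $\cX$ and $\cY$ as disjoint. Independently for each $i$, let $Y_i'=X_i$ with probability $\gamma$, and $Y_i'=Y_i$ otherwise. Then $M-X^n-Y'^n-Y^n$. The operator $Af=\EE[f(Y)|Y']$ satisfies
\[
\|Af\|_2^2=(1-\gamma)\|f\|_2^2+\gamma\|\EE[f(Y)|X]\|_2^2 .
\]
Its singular values are thus equal to $1$ on the functions of $U$, and at most some $\sigma\in(0,1)$ on their orthogonal complement.

Expand $1_{\cB_M}$ in the product basis of singular functions, and write
\[
f_M=A^{\otimes n}1_{\cB_M}=f_M^{\rm lo}+f_M^{\rm hi}.
\]
Here $f_M^{\rm lo}$ collects the terms in which at most $\epsilon n$ factors are not functions of $U$. In $L^2(P_{Y'}^n)$ we have $\|f_M^{\rm lo}\|_2^2\le P_Y^n(\cB_M)$ and $\|f_M^{\rm hi}\|_2^2\le\sigma^{2\epsilon n}$.

Let $\cT$ be the set of $y'^n$ whose $U$-sequence has probability at least $e^{-n(H(U)+\epsilon)}$. Then $\PP(Y'^n\in\cT)\to1$. The restriction of $f_M^{\rm lo}$ to $\cT$ lies in a fixed vector space of dimension
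\[
N\le e^{n(H(U)+\epsilon+\hb(\epsilon))}|\cY|^{\epsilon n}\le e^{n(R-\epsilon)},
\]
provided $\epsilon$ is small. The sets $\cT\cap\{f>1/4\}$, with $f$ in this space, have VC dimension at most $N+1$. By Sauer's lemma \cite{Sauer}, the logarithm of their number is $O(nN)=o(K)$. Lemma~\ref{lem:cover} and Chebyshev's inequality give
\[
\PP\big(f_M^{\rm lo}(Y'^n)>1/4\big)\le32\delta+o(1).
\]
Also $f_M\le1$ and $\EE f_M(Y'^n)\ge1-\delta$, so $f_M(Y'^n)\ge1/2$ with probability at least $1-2\delta$. The set $\{f_M^{\rm hi}\ge1/4\}$ therefore contains $Y'^n$ with probability at least $1-35\delta$ for large $n$. Its $P_{Y'}^n$-measure is at most $16\sigma^{2\epsilon n}$.

Lemma~\ref{lem:dtc} yields \eqref{e:dtc} for $Y'^n$, and hence the claimed inequalities with $Y'$ in place of $Y$. Since $I(V;Y')\le I(V;Y)+\gamma\ln|\cX|$ and $I(X;V|Y')=(1-\gamma)I(X;V|Y)$, letting $\gamma\to0$ completes the proof.
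\end{IEEEproof}

\section{Conclusion}

We determined the storage and leakage needed to admit exponentially many users with finite-alphabet memoryless sources, when the encoder is arbitrary and the decoder need not identify them. An unordered list of short records is optimal. The keyless result holds for every measurement channel. The result with a common key assumes that the measurement is less noisy than the adversary's side information, and the region without this assumption remains open.

\appendices

\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:dtc}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cover}]
For fixed $\cC$, the variables $\xi_w(\cC)=P_{Y|X}^n(\cC|X^n(w))$ are independent, lie in $[0,1]$, and have mean $P_Y^n(\cC)$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\EE\sum_{\cC\in\fF}\exp\Big(\sum_w\xi_w(\cC)-2KP_Y^n(\cC)\Big)\le|\fF| .
\]
Keep only the term $\cC=\cC_G$, apply Jensen's inequality, and use $\PP(Y^n\in\cC_G)=\frac1K\EE\sum_w\xi_w(\cC_G)$.
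\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dtc}]
Fix $0<\eta<\min\{\beta/3,R/2\}$, and let $\fF$ be the family of Theorem~\ref{th:cont} for $d=n(R-2\eta)$. Put $\cT=\{y^n:|\ln P_Y^n(y^n)+nH(Y)|\le\eta n\}$. Let $\Theta$ be the indicator of $\{Y^n\in\cB_G\cap\cT\}$, so that $\PP(\Theta=1)\ge1-\alpha-o(1)$.

Let $\nu_g$ be the law of $Y^n$ given $G=g$ and $\Theta=1$, whenever it is defined. Its support has at most $e^{n(H(Y)+\eta-\beta)}$ points. Call $g$ \emph{simple} if $\DTC(\nu_g)\le d$. For simple $g$, let $\cC_g$ be the intersection of $\cT$ with the container of $\nu_g$. Then
\[
\nu_g(\cC_g)\ge n^{-k},\qquad P_Y^n(\cC_g)\le e^{-n(\beta-3\eta)} .
\]
For all other $g$, put $\cC_g=\emptyset$. By Lemma~\ref{lem:cover},
\[
n^{-k}\,\PP(G\text{ simple},\,\Theta=1)\le2e^{-n(\beta-3\eta)}+\frac{e^{n(R-\eta)}+1}{e^{nR}} .
\]
So $\PP(G\text{ simple},\,\Theta=1)\to0$. As dual total correlation is nonnegative, $\DTC(Y^n|G,\Theta)\ge(1-\alpha-o(1))d$.

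Conditioning on $\Theta$ does not increase $H(Y^n|G)$, and it lowers each $H(Y_i|Y^{n\setminus i},G)$ by at most $H(\Theta)\le\hb(\alpha)+o(1)$. Hence $\DTC(Y^n|G)\ge\DTC(Y^n|G,\Theta)-nH(\Theta)$. Let $n\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{Shrinking a Container}\label{app:refine}

The containers of Theorem~\ref{th:cont} are built one block of coordinates at a time. Adding a block makes a container slightly too large. This appendix shows how to remove the excess, so that it does not accumulate.

Assume $|\cY|\ge2$, the other case being trivial, and put $c=\ln|\cY|$. Let $q$ be the law of $Y=(Y_i)_{i\in\Omega}$. For $\Lambda\subseteq\Omega$, let $\Lambda[t]$ be the random subset that keeps each element independently with probability $t$. Define
\[
F_q(\Gamma)=H(Y_\Gamma|Y_{\Omega\setminus\Gamma}),\qquad f_q(t)=\EE F_q(\Omega[t]),\qquad\varphi_q(\Lambda,t)=\frac{\EE F_q(\Lambda[t])}{t}.
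\]
For $i\notin\Gamma$, the increment $F_q(\Gamma\cup\{i\})-F_q(\Gamma)=H(Y_i|Y_{\Omega\setminus(\Gamma\cup\{i\})})$ lies in $[0,c]$ and is nondecreasing in $\Gamma$. As in the area theorem \cite{AKtB}, differentiation gives
\[
f_q'(t)=\sum_{i\in\Omega}\EE\,H\big(Y_i\big|Y_{\Omega\setminus(\Omega[t]\cup\{i\})}\big).
\]
These facts imply the following.
\begin{itemize}
\item[(P1)] $f_q$ is convex, $f_q(0)=0$, and $0\le f_q(t)/t\le f_q'(t)\le c|\Omega|$.
\item[(P2)] $\varphi_q(\Lambda,t)$ is nondecreasing in $t$ and is at least $\sum_{i\in\Lambda}F_q(\{i\})$.
\item[(P3)] $\varphi_q(\Lambda\cup\Lambda',t)\ge\varphi_q(\Lambda,t)+\varphi_q(\Lambda',t)$ for disjoint $\Lambda,\Lambda'$.
\end{itemize}

We first bound the effective dimension of a family of square roots of distributions. For a positive semidefinite matrix $\rho$ of unit trace, let $\mathsf H(\rho)=-\mathrm{Tr}\,\rho\ln\rho$. We use three standard properties of $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\ln\rho-\ln\sigma)$. It is nonnegative, it is lower semicontinuous, and it does not increase under completely positive trace-preserving maps \cite{Lindblad}. The next proof is a chain rule for the relative entropy of coherence \cite{BCP}.

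\begin{lemma}\label{lem:dim}
Let $T$ be finite-valued, and let $Y=(Y_i)_{i\in\Omega}$ have entries in an alphabet of size $a\ge2$. Let $\psi_t$ be the unit vector with entries $\sqrt{P_{Y|T}(y|t)}$, and let $\rho=\EE\,\psi_T\psi_T^\top$. Then
\[
\mathsf H(\rho)\le\DTC(Y)+a\Big(|\Omega|\sum_iI(T;Y_i|Y_{\Omega\setminus i})\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Order $\Omega$. Let $\Pi_\Lambda$ set to zero all matrix entries $(y,y')$ with $y_\Lambda\ne y'_\Lambda$. These maps are completely positive and trace preserving. They satisfy $\Pi_\Lambda\Pi_{\Lambda'}=\Pi_{\Lambda\cup\Lambda'}$ and $D(\sigma\|\Pi_\Lambda\sigma)=\mathsf H(\Pi_\Lambda\sigma)-\mathsf H(\sigma)$. Since $\mathsf H(\Pi_\Omega\rho)=H(Y)$, we have
\[
H(Y)-\mathsf H(\rho)=\sum_iD(\Pi_{<i}\rho\,\|\,\Pi_{\le i}\rho)\ge\sum_iD(\Pi_{\Omega\setminus i}\rho\,\|\,\Pi_\Omega\rho),
\]
where the inequality comes from applying $\Pi_{>i}$ to the $i$-th term.

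The matrix $\Pi_{\Omega\setminus i}\rho$ has one diagonal block $\PP(Y_{\Omega\setminus i}=z)\,\rho_z$ for each $z$. Here $\rho_z=\EE[\sqrt{\theta_T}\sqrt{\theta_T}^\top\,|\,z]$, and $\theta_t$ is the law of $Y_i$ given $t$ and $z$. So the $i$-th term of the last sum equals $H(Y_i|Y_{\Omega\setminus i})-\EE\,\mathsf H(\rho_z)$.

Put $\bar\theta=\EE[\theta_T|z]$ and $x=I(T;Y_i|Y_{\Omega\setminus i}=z)$. By Jensen's inequality,
\[
\sqrt{\bar\theta}^\top\rho_z\sqrt{\bar\theta}\ \ge\ \EE\big[e^{-D(\theta_T\|\bar\theta)}\,\big|\,z\big]\ \ge\ 1-x .
\]
Thus the largest eigenvalue of $\rho_z$ is $1-x'$ with $x'\le\min\{1,x\}$. Use $-s\ln s\le1-s$ for this eigenvalue and $-s\ln s\le\sqrt s$ for the others. This gives $\mathsf H(\rho_z)\le x'+\sqrt{(a-1)x'}\le a\sqrt x$. Average over $z$, sum over $i$, and apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:shrink}
Let $\kappa=4(|\cY|+1)$ and $\epsilon,\gamma\in(0,1)$. There is $\tau\in(0,\gamma/2]$ such that the following holds for all large $n$. Let $|\Omega|\le n$, let $h,b\in\mathbb R$, and let $\cC\subseteq\cY^\Omega$ satisfy $|\cC|\le e^{h+\gamma\epsilon n}$. Let $\mathcal Q$ be the set of distributions $q$ supported in $\cC$ such that
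\begin{equation}\label{e:Q}
\min_{y\in\mathrm{supp}\,q}q(y)\ge e^{-h},\quad H(q)\ge h-\gamma\epsilon n,\quad\varphi_q(\Omega,\tau)\ge b,\quad\varphi_q(\Omega,\gamma)\le b+\epsilon n .
\end{equation}
Then there is a nonempty family $\mathfrak G$ of subsets of $\cY^\Omega$, each of size at most $e^{h+\gamma\epsilon n/2}$, such that $\ln|\mathfrak G|\le e^{h-b+\kappa\sqrt\epsilon\,n}$ and every $q\in\mathcal Q$ gives mass at least $n^{-2}$ to some member of $\mathfrak G$.
\end{lemma}

\begin{IEEEproof}
If $\mathcal Q$ is empty, take $\mathfrak G=\{\emptyset\}$. Otherwise, for $q\in\mathcal Q$, let $\tilde q$ be the law of $Y\sim q$ after each entry is erased independently with probability $\tau$. Put $\psi_q=\sqrt{\tilde q}$.

1) \emph{Entropy bound.} Consider a finite mixture $\bar q=\EE q_T$ of members of $\mathcal Q$. Let $Y\sim q_T$ given $T$, and let $\tilde Y$ be its erased version. We have $I(T;Y)\le\ln|\cC|-\EE H(q_T)\le2\gamma\epsilon n$, and therefore
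\[
\EE f_{q_T}\le f_{\bar q}\le\EE f_{q_T}+2\gamma\epsilon n .
\]
So $f_{\bar q}(\tau)\ge\tau b$ and $f_{\bar q}(\gamma)\le\gamma b+3\gamma\epsilon n$. By (P1), $f_{q_T}'(\tau)\ge b$ and
\[
b\le f_{\bar q}'(\tau)\le\frac{f_{\bar q}(\gamma)-f_{\bar q}(\tau)}{\gamma-\tau}\le b+6\epsilon n .
\]
The erasure pattern is independent of $(T,Y)$, so
\begin{align*}
H(\tilde Y)&=|\Omega|\hb(\tau)+H(\bar q)-f_{\bar q}(\tau),\\
\sum_iH(\tilde Y_i|\tilde Y_{\Omega\setminus i})&=|\Omega|\hb(\tau)+(1-\tau)f_{\bar q}'(\tau),
\end{align*}
and the same identities hold given $T$. It follows that
\[
\DTC(\tilde Y)\le h-b+\gamma\epsilon n,\qquad\sum_iI(T;\tilde Y_i|\tilde Y_{\Omega\setminus i})\le6\epsilon n .
\]
By Lemma~\ref{lem:dim} and continuity, every $\rho$ in the closed convex hull of $\{\psi_q\psi_q^\top:q\in\mathcal Q\}$ satisfies
\begin{equation}\label{e:chi}
\mathsf H(\rho)\le h-b+3(|\cY|+1)\sqrt\epsilon\,n .
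\end{equation}

2) \emph{A common subspace.} Let $\sigma$ maximize $\mathsf H$ on this hull, and put $\chi=\mathsf H(\sigma)\le n\ln(|\cY|+1)$. We use the optimality argument of \cite{SW}. For $\psi=\psi_q$ and $\sigma_t=(1-t)\sigma+t\psi\psi^\top$, the inequality $D(\sigma\|\sigma_t)\ge0$ gives
\[
\chi\ge\mathsf H(\sigma_t)\ge(1-t)\chi-t\,\psi^\top(\ln\sigma_t)\psi .
\]
Rearranging and letting $t\to0$, we get $-\psi^\top(\ln\sigma)\psi\le\chi$.

Let $\mathcal L$ be spanned by the eigenvectors of $\sigma$ with eigenvalue at least $e^{-\chi-1}$, so that $\dim\mathcal L\le e^{\chi+1}$. By Markov's inequality, the projection of each $\psi_q$ on $\mathcal L$ has squared norm at least $1/(\chi+1)$. The unit sphere of $\mathcal L$ has a net of radius $1$ with at most $3^{\dim\mathcal L}$ points. Unit vectors at distance at most $1$ have inner product at least $1/2$. So for each $q\in\mathcal Q$ some net point $v$ satisfies
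\[
v^\top\psi_q\ge\zeta=\frac1{2\sqrt{\chi+1}} .
\]

3) \emph{From vectors to sets.} Put $\pi=\tau^{2\tau n}(1-\tau)^n$. For a net point $v$, let $\cC_v$ consist of all $y$ that can be turned, by at most $2\tau n$ erasures, into a word $\tilde y$ with $v(\tilde y)^2\ge\zeta^2e^{-h}\pi/4$. Since $v$ is a unit vector,
\[
|\cC_v|\le4\zeta^{-2}e^h\pi^{-1}|\cY|^{2\tau n}\le e^{h+\gamma\epsilon n/2},
\]
if $\tau$ is small in terms of $\epsilon,\gamma,|\cY|$ and $n$ is large. Let $\mathfrak G$ be the family of these sets. The bound on its size follows from \eqref{e:chi}.

Let $v^\top\psi_q\ge\zeta$. The words with $v(\tilde y)<\zeta\psi_q(\tilde y)/2$ contribute at most $\zeta/2$ to this inner product. By the Cauchy--Schwarz inequality, the remaining words have $\tilde q$-mass at least $\zeta^2/4$. More than $2\tau n$ erasures occur with probability at most $e^{-2\tau^2n}$. A word obtained from $\mathrm{supp}\,q$ by at most $2\tau n$ erasures has $\tilde q(\tilde y)\ge e^{-h}\pi$. Hence $q(\cC_v)\ge\zeta^2/4-e^{-2\tau^2n}\ge n^{-2}$.
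\end{IEEEproof}

\section{Proof of Theorem~\ref{th:cont}}\label{app:cont}

We may assume $d\le cn$, since $\DTC(\nu)\le cn$ always. Choose $\epsilon\in(0,1)$ with $3\epsilon+\kappa\sqrt\epsilon\le\eta$. Choose an integer $\ell\ge\max\{2,10c/\epsilon\}$ and put $\gamma=\ell^{-4}$. Take $\tau$ from Lemma~\ref{lem:shrink}, and an integer $m\ge10c/(\gamma\epsilon)$. Implied constants depend only on $|\cY|$ and $\eta$, and $n$ is large. Let $\DTC(\nu)\le d$.

1) \emph{Deleting a few coordinates.} This step is related to the pinning lemma \cite{Montanari}. By (P1), some $t\in\{0,\gamma,\ldots,(\ell^2-1)\gamma\}$ satisfies $f_\nu'(t+\gamma)-f_\nu'(t)\le cn/\ell^2$. Delete each coordinate independently with probability $t$. Let $\Omega$ be the set of remaining coordinates and $\mu$ the marginal of $\nu$ on $\Omega$. The quantity
\[
r(\mu)=\varphi_\mu(\Omega,\gamma)-\sum_{i\in\Omega}F_\mu(\{i\})
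\]
is nonnegative by (P2). Since $F_\mu(\Gamma)=F_\nu(\Omega^c\cup\Gamma)-F_\nu(\Omega^c)$, its mean is
\[
\frac{f_\nu(t+\gamma(1-t))-f_\nu(t)}{\gamma}-(1-t)f_\nu'(t)\le\frac{cn}{\ell^2}.
\]
By Markov's inequality we can fix $\Omega$ such that $r(\mu)\le3cn/\ell^2$ and $|\Omega^c|\le3n/\ell^2$. Moreover $H(\mu)\le H(\nu)-\sum_{i\notin\Omega}F_\nu(\{i\})$ and $F_\mu(\{i\})\ge F_\nu(\{i\})$. Hence $\DTC(\mu)\le d$.

2) \emph{Passing to a uniform part.} We use a uniformization in the spirit of \cite{ANSTV}. Split $\Omega$, by a fixed rule, into blocks $B_1,\ldots,B_m$ of size at most $\lceil n/m\rceil$. Put $\Omega_j=B_j\cup\cdots\cup B_m$ and $\Omega_{m+1}=\emptyset$. For $y\in\mathrm{supp}\,\mu$, let
\[
\lambda_y(\Lambda,t)=-\frac1t\,\EE\ln\mu\big(y_{\Lambda[t]}\,\big|\,y_{\Omega\setminus\Lambda[t]}\big),
\]
where the expectation is over $\Lambda[t]$. Its mean under $\mu$ is $\varphi_\mu(\Lambda,t)$. We use only the pairs $(\Lambda,t)$ in which $\Lambda$ is some $B_j$ or $\Omega_j$ and $t\in\{\tau,\gamma,1\}$. For these, $0\le\lambda_y(\Lambda,t)\le-\tau^{-1}\ln\mu(y)$.

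The \emph{profile} of $y$ is the list of integers $p(\Lambda,t)=\lceil\lambda_y(\Lambda,t)\rceil$. A \emph{cell} is the set of points with a given profile. There are $N_*=n^{O(1)}$ lists with all entries at most $2cn/\tau+1$. Points with any other profile have $\mu(y)<|\cY|^{-2n}$. Call a cell \emph{heavy} if its profile is one of these $N_*$ lists and its mass is at least $1/(nN_*)$. The points outside heavy cells have total mass $\theta\le2/n$. Their contribution to $H(\mu)$ is at most $\theta\ln(|\cY|^n/\theta)=O(1)$, so their contribution to the mean of each $\lambda_y(\Lambda,t)$ is $O(1)$.

The profile determines the entropies of all large parts of a cell. Precisely, let $\cA$ be a subset of a cell with profile $p$, and let $u$ be a value of $Y_{\Omega\setminus\Omega_j}$ with $\mu(\cA|u)\ge n^{-O(1)}$. Let $q$ be the law of $Y_{\Omega_j}$ given $u$ and $\cA$. Then, for all our pairs with $\Lambda\subseteq\Omega_j$,
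\begin{equation}\label{e:transfer}
\varphi_q(\Lambda,t)=p(\Lambda,t)+O(\ln n).
\end{equation}
Indeed, for $\Gamma\subseteq\Omega_j$, the difference $\EE_q[-\ln\mu(Y_\Gamma|Y_{\Omega\setminus\Gamma})]-F_q(\Gamma)$ is a conditional divergence of $q$ from $\mu(\cdot|u)$. It lies between $0$ and $D(q\|\mu(\cdot|u))=-\ln\mu(\cA|u)$.

Taking $j=1$, we see that the profile of a heavy cell is nondecreasing in $t$ and superadditive in $\Lambda$, up to $O(\ln n)$. Define
\[
h_j=p(\Omega_j,1),\quad b_j=\sum_{l\ge j}p(B_l,\tau),\quad d_j=h_j-b_j,\quad r=p(\Omega,\gamma)-b_1,
\]
with $h_{m+1}=b_{m+1}=d_{m+1}=0$. On heavy cells, $d_1\ge-O(\ln n)$ and $r\ge-O(\ln n)$. By (P2), the average of $d_1$ over heavy cells is at most $\DTC(\mu)+O(1)$, and the average of $r$ is at most $r(\mu)+O(1)$. So some heavy cell has $d_1+\ell r\le d+3cn/\ell+O(1)$. Fix this cell. By the choice of $\ell$ and $d\le cn$,
\begin{equation}\label{e:cell}
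d_1\le d+\epsilon n/2,\qquad r\le\epsilon n/2 .
\end{equation}
Monotonicity and superadditivity now give, for every $j$,
\begin{align}
p(\Omega_j,\tau)&\ge b_j-O(\ln n),\label{e:lo}\\
p(\Omega_j,\gamma)&\le p(\Omega,\gamma)-\sum_{l<j}p(B_l,\tau)+O(\ln n)=b_j+r+O(\ln n),\label{e:hi}\\
d_j-d_{j+1}&\ge h_j-h_{j+1}-p(B_j,1)-O(\ln n)\ \ge-O(\ln n).\label{e:inc}
\end{align}
Also $h_{j+1}\le h_j$, because $\lambda_y(\Omega_{j+1},1)\le\lambda_y(\Omega_j,1)$.

3) \emph{Construction of the family.} We define families $\fF_j$ of subsets of $\cY^{\Omega_j}$ that depend only on $\Omega$ and $p$. Each member of $\fF_j$ will have size at most $e^{h_j+\gamma\epsilon n/2}$. The only member of $\fF_{m+1}$ is the one-point space $\cY^\emptyset$. Put
\[
s_j=\lfloor e^{d_j-d_{j+1}+\epsilon n/m}\rfloor,
\]
which is positive by \eqref{e:inc}. For every nonempty collection of at most $\min\{s_j,|\cY|^{|B_j|}\}$ members of $\fF_{j+1}$, form
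\begin{equation}\label{e:C}
\cC=\cY^{B_j}\times(\text{the union of the collection}).
\end{equation}
By the choice of $m$,
\[
|\cC|\le|\cY|^{2|B_j|}e^{h_{j+1}+\gamma\epsilon n/2}\le e^{h_j+\gamma\epsilon n}.
\]
Apply Lemma~\ref{lem:shrink} to $\cC$ with $h=h_j$ and $b=b_j-\epsilon n/4$. Let $\fF_j$ be the union of all the resulting families. Then
\[
\ln|\fF_j|\le s_j\ln|\fF_{j+1}|+e^{d_j+(\epsilon/4+\kappa\sqrt\epsilon)n}.
\]
The cost of shrinking enters this recursion additively, and the factors $s_j$ telescope. With \eqref{e:cell},
\[
\ln|\fF_1|\le\sum_{j=1}^m\Big(\prod_{l<j}s_l\Big)e^{d_j+(\epsilon/4+\kappa\sqrt\epsilon)n}\le m\,e^{d+(2\epsilon+\kappa\sqrt\epsilon)n}.
\]
Let $\fF$ consist of the sets $\cC\times\cY^{\Omega^c}$ with $\cC\in\fF_1$, for all pairs $(\Omega,p)$ that Steps 1 and 2 produce from some $\nu$ with $\DTC(\nu)\le d$. There are at most $2^nN_*$ such pairs. Hence $\ln|\fF|\le e^{d+\eta n}$.

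4) \emph{The family captures $\nu$.} We prove by downward induction on $j$ that the cell has a subset $\cA_j$ with $\mu(\cA_j)\ge n^{-O(1)}$ and the following property. For every value $u$ of $Y_{\Omega\setminus\Omega_j}$, the section $\{y_{\Omega_j}:(u,y_{\Omega_j})\in\cA_j\}$ lies in a member of $\fF_j$. For $j=m+1$, take the whole cell.

Suppose that $\cA=\cA_{j+1}$ is given, and put $\alpha=\mu(\cA)$. Write $y=(u,x,z)$, where $x=y_{B_j}$ and $z=y_{\Omega_{j+1}}$. Let $\cC_{u,x}\in\fF_{j+1}$ contain the section of $\cA$ at $(u,x)$. For every point of the cell, \eqref{e:inc} gives
\begin{equation}\label{e:density}
\ln\frac{\mu(x|u,z)}{\mu(x|u)}=\lambda_y(\Omega_j,1)-\lambda_y(\Omega_{j+1},1)-\lambda_y(B_j,1)\le d_j-d_{j+1}+O(\ln n).
\end{equation}

Call $u$ good if $\mu(\cA|u)\ge\alpha/2$. The good values have total probability at least $\alpha/2$. Fix one of them, and call $z$ good if $\mu(\cA|u,z)\ge\alpha/4$. Given $u$, the points of $\cA$ with good $z$ have mass at least $\alpha/4$.

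Draw $x_1,\ldots,x_{s_j}$ independently from $\mu(x|u)$. For good $z$, summing \eqref{e:density} in exponentiated form over the $x$ with $(u,x,z)\in\cA$ gives
\[
\PP\big((u,x_1,z)\in\cA\big)\ge e^{d_{j+1}-d_j}\,n^{-O(1)}\,\alpha/4 .
\]
The product of this bound with $s_j$ tends to infinity. So $z\in\bigcup_l\cC_{u,x_l}$ with probability at least $1/2$. The draws take at most $|\cY|^{|B_j|}$ distinct values. Consequently, there is a set $\cC$ of the form \eqref{e:C} with
\[
\mu\big(\cA\cap(\{u\}\times\cC)\,\big|\,u\big)\ge\alpha/8 .
\]

Let $q$ be the law of $(x,z)$ given $u$ and this event. It is supported in $\cC$, and $q(x,z)\ge\mu(x,z|u)\ge e^{-h_j}$ on its support. By \eqref{e:transfer}, $H(q)=\varphi_q(\Omega_j,1)=h_j+O(\ln n)$. By \eqref{e:transfer}--\eqref{e:hi},
\[
\varphi_q(\Omega_j,\tau)\ge b_j-O(\ln n),\qquad\varphi_q(\Omega_j,\gamma)\le b_j+\epsilon n/2+O(\ln n).
\]
So $q$ satisfies \eqref{e:Q} with the parameters of Step 3, and some $\cC_u\in\fF_j$ has $q(\cC_u)\ge n^{-2}$. Define
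\[
\cA_j=\{(u,x,z)\in\cA:\ u\text{ is good},\ (x,z)\in\cC_u\}.
\]
Then $\mu(\cA_j)\ge\alpha^2/(16n^2)$. As $m$ is a constant, the induction is complete.

At $j=1$ we obtain $\cC\in\fF_1$ with $\nu(\cC\times\cY^{\Omega^c})\ge\mu(\cA_1)\ge n^{-k}$, where $k$ depends only on $|\cY|$ and $\eta$. Each point of the cell has $\mu(y)\le e^{1-h_1}$, so $|\mathrm{supp}\,\nu|\ge|\mathrm{supp}\,\mu|\ge n^{-k}e^{h_1-1}$. Therefore
\[
|\cC\times\cY^{\Omega^c}|\le e^{h_1+\gamma\epsilon n/2+3cn/\ell^2}\le e^{h_1+\epsilon n}\le e^{\eta n}|\mathrm{supp}\,\nu| .
\]
This proves Theorem~\ref{th:cont}. \hfill$\blacksquare$

\end{document}
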